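# CONFIDENCE BALLS THAT EMPLOY VAGUE CONVEX INFORMATION ABOUT A NORMAL MEAN VECTOR

Claude

*Autonomous unpublished manuscript*

(The asymptotically least radius, attained without ever exceeding the usual radius)

## I. INTRODUCTION

Suppose that $X=\theta+Z$ is observed, where $Z$ is standard normal in $\mathbb R^p$ and $\theta$ may be any vector. Fix $\alpha$ in $(0,1)$. The usual confidence ball has center $X$ and radius $c$, where $P(\|Z\|\le c)=1-\alpha$. Call a ball with measurable center $\hat\theta(X)$ and radius $r(X)$ *honest* if
$$P_\theta(\|\hat\theta(X)-\theta\|\le r(X))\ge 1-\alpha\quad\text{for every }\theta\text{ in }\mathbb R^p .$$
Call it *safe* if it is honest and $r(x)\le c$ for every $x$. A safe ball is at least as good as the usual one in both coverage and size.

Bock [6] treated point estimation when $\theta$ is suspected, but not known, to lie in a convex polyhedron $Q$. Her estimators move $X$ toward $Q$ and never have larger risk than $X$. The corresponding question for confidence sets is how small a safe ball can be when the suspicion is correct.

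Hwang and Casella [14], [15] proved that a ball of radius $c$ stays honest when its center is suitably shrunk toward a point. Casella and Hwang [11] did the same for a linear subspace. For the balls of reduced radius in [10] and [1], coverage is checked numerically. Shinozaki [19] and Tseng and Brown [22] reduce volume with nonspherical sets aimed at a point. This work is surveyed in [12].

A second line of work asks only for honesty. Li [16] showed that the squared radius cannot be of smaller order than $\sqrt p$. Baraud [2] found its best order on a subspace. Robins and van der Vaart [18] related its order on general sets to rates of estimation and testing. Beran and Dümbgen [5] and Bellec and Zhang [4] obtained balls with asymptotic coverage from estimates of risk.

This paper finds the exact asymptotic size for every closed convex set, and shows that safety can be had without increasing it. Let
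$$R(Q)=\inf_\delta\sup_{\theta\in Q}E_\theta\|\delta(X)-\theta\|^2$$
be the minimax risk when $\theta$ is known to lie in $Q$. Let $z_\alpha$ be the upper $\alpha$ point of the standard normal distribution. For fixed $\beta>0$ with $\alpha+\beta<1$, the least squared radius that an honest ball can achieve with probability $1-\beta$ throughout $Q$ is
$$(1+o(1))\{R(Q)+(z_\alpha+z_\beta)\sqrt{2p}\}$$
as $p\to\infty$, uniformly in $Q$. A safe ball attains this value. Only the statement about size is asymptotic: the two inequalities that define safety hold exactly.

A second theorem gives a safe ball whose squared radius exceeds the realized loss of the projection of $X$ on $Q$ by $O(\sqrt p)$ on average, whether or not $\theta$ is in $Q$. A third shows that the positive part of Bock's estimator, with suitable constants, is a valid center in every dimension. The covariance is known throughout.

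The theorems are stated in Section II. Section III outlines the argument and Section IV carries it out, using lemmas proved in the appendix.

## II. A CLASS OF CONFIDENCE BALLS

Fix $\beta>0$ with $\alpha+\beta<1$, and put $z=z_\alpha+z_\beta$, which is positive. Let $\rho_H(Q)$ be the infimum of the numbers $\rho$ for which some honest ball satisfies
$$P_\theta(r(X)^2\le\rho)\ge1-\beta\quad\text{for every }\theta\text{ in }Q. \tag{1}$$
Define $\rho_S(Q)$ in the same way with safe balls. A set is *star-shaped* if one of its points is joined to each of the others by a segment within the set. Every nonempty convex set is star-shaped.

**THEOREM 1.** *For each $\varepsilon>0$ there is $p_0=p_0(\alpha,\beta,\varepsilon)$ such that, for all $p\ge p_0$ and all closed star-shaped sets $Q$ in $\mathbb R^p$,*
$$(1-\varepsilon)\{R(Q)+z\sqrt{2p}\}\le\rho_H(Q)\le\rho_S(Q)\le(1+\varepsilon)\{R(Q)+z\sqrt{2p}\}.$$

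*Example.* Let $Q$ be given by $|\theta_i|\le m$, $i=1,\ldots,p$, with $m>0$ fixed. Then $R(Q)=pR([-m,m])$. The ratio of the best safe radius to $c$ therefore tends to $R([-m,m])^{1/2}$, which is about $0.67$ when $m=1$. The theorem also covers sets of sparse vectors and of low rank matrices.

*Remark.* Some geometric condition is needed. If $Q$ is a lattice of full rank, then $\rho_S(Q)=c^2$, although wide spacing makes $R(Q)$ arbitrarily small. To see this, suppose a safe ball satisfied (1) with $\rho<c^2$. Every $\theta$ is within a bounded distance of $Q$, so $P_\theta(r^2\le\rho)$ would be bounded away from zero on $\mathbb R^p$. Under the prior $N(0,s^2I)$, the posterior coverage is at most $P(\chi^2_p\le(1+s^{-2})r^2)$. The average coverage would then be below $1-\alpha$ for large $s$.

A cone with interior points has $R(Q)=p$, so the benefit of such inequalities must be measured point by point. For a proper lower semicontinuous convex function $f$, define
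$$T(x)=\arg\min_u\{\tfrac12\|x-u\|^2+f(u)\}.$$
If $f$ is zero on a closed convex set $Q$ and infinite elsewhere, $T$ is the projection $P$ on $Q$.

**THEOREM 2.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $p$ and every such $f$ some safe ball satisfies*
$$E_\theta\big(r(X)^2-\|T(X)-\theta\|^2\big)^+\le C_\alpha\sqrt p\quad\text{for every }\theta\text{ in }\mathbb R^p.$$

The order $\sqrt p$ cannot be improved, by Theorem 1 with $Q=\{0\}$.

*Example.* Let $Q$ be given by $\theta_1\le\cdots\le\theta_p$. If $\theta$ is in $Q$ and has $k$ distinct components, the projection has risk at most $k\log(ep/k)$ [3]. Hence one safe ball has $E_\theta r^2\le k\log(ep/k)+C_\alpha\sqrt p$ for all such $\theta$ and all $k$.

The constants in Theorems 1 and 2 are large, and the constructions are not offered as computing recipes. The next ball keeps the radius $c$ but is explicit.

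**THEOREM 3.** *Let $Q$ be a nonempty closed convex polyhedron, and let $d$ be the codimension of the smallest face containing $P(X)$. For each $d\ge3$ choose $a_d>0$ with*
$$c\sqrt{a_d}\le(d-2)\operatorname{arsinh}(c/\sqrt{a_d}). \tag{2}$$
*Put $\hat\theta=X$ if $X$ is in $Q$ or $d\le2$, and otherwise put*
$$\hat\theta=P(X)+\big(1-a_d/\|X-P(X)\|^2\big)^+(X-P(X)).$$
*Then the ball with center $\hat\theta$ and radius $c$ is safe.*

## III. OUTLINE OF THE PROOF BY PARTS

A. A small normal perturbation of a point of $Q$ is hard to detect, but it adds nearly $z\sqrt{2p}$ to the squared error of any center. So an honest ball satisfying (1) has a center with squared error at most about $\rho-z\sqrt{2p}$, with probability bounded below on $Q$. Lemma 1 turns this into a bound on $R(Q)$.

B. For a set that is *thin*, in a sense defined below, a small displacement of $X$ raises the coverage of the usual ball everywhere. Near the set, the increase is at least $p^{-7}$.

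C. This reserve of coverage allows a switch to a different ball on part of the sample space. At each $\theta$, the new ball must either be honest by itself or almost never fail when the old one succeeds.

D. For Theorem 1, the radius is reduced on a set where an estimate of loss is small. That set is surrounded by a collar on which the center is improved and the radius stays $c$. Gaussian isoperimetry gives the alternative needed in C.

E. For Theorem 2, the same scheme is used with Stein's unbiased estimate of risk [21].

F. Theorem 3 is proved on each ray normal to $Q$. The cells are Bock's, and differentiation in the shrinkage constant is the device used by Hwang and Casella [15] for a point.

## IV. PROOF OF THE THEOREMS

Write $\Theta^t$ for the set of points at distance at most $t$ from $\Theta$, and $\Phi$ for the standard normal distribution function. Constants $C$, error terms, and the meaning of "large $p$" may depend on $\alpha,\beta$ and on the auxiliary numbers $\varepsilon,\kappa$. They never depend on $\theta$, $Q$ or $f$.

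For Theorem 1, translate $Q$ so that it is star-shaped about zero, and put $R=R(Q)$. When the covariance is $vI$, the minimax risk on $Q$ is $R_v=vR(v^{-1/2}Q)$. Therefore
$$R_v\le vR\quad(v\ge1),\qquad R_v\ge vR\quad(v\le1). \tag{3}$$

**A.** Let an honest ball satisfy (1). Fix $\kappa$ in $(0,z)$ and $\varepsilon$ in $(0,1)$, and put $v=\kappa\sqrt{2/p}$. Take any $\theta_0$ in $Q$ and draw $\theta$ from $N(\theta_0,vI)$. Then $X$ has law $N(\theta_0,(1+v)I)$.

By the Neyman–Pearson lemma, among events with probability at least $1-\beta$ under $N(\theta_0,I)$, a ball about $\theta_0$ has the least probability under this law. The central limit theorem then gives
$$P(r^2\le\rho)\ge\Phi(z_\beta-\kappa)-o(1).$$
The limit exceeds $\alpha$. By honesty, there is a constant $\eta>0$ such that $\|\hat\theta-\theta\|^2\le\rho$ with probability at least $2\eta$ for large $p$.

Given $X$, the law of $\theta$ is $N(\mu,wI)$, where $w=v/(1+v)$ and $\mu=\theta_0+w(X-\theta_0)$. Resolving $\theta-\mu$ along $\hat\theta-\mu$ gives
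$$\|\hat\theta-\theta\|^2=(\|\hat\theta-\mu\|-\sqrt w\,N)^2+w\chi^2_{p-1},$$
with $N$ standard normal. The variables $\sqrt wN$, $\|\mu-\theta_0\|$ and $w\chi^2_{p-1}-\kappa\sqrt{2p}$ have bounded second moments. Hence, with probability at least $\eta$,
$$\|\hat\theta-\theta_0\|^2\le\rho':=(1+\varepsilon)(\rho-\kappa\sqrt{2p})+C.$$

This event depends on $X$ alone. The likelihood ratio of $N(\theta_0,(1+v)I)$ to $N(\theta_0,I)$ has second moment $(1-v^2)^{-p/2}$, which is bounded. By the Cauchy–Schwarz inequality, the event has probability bounded below under $N(\theta_0,I)$ as well, uniformly for $\theta_0$ in $Q$.

Lemma 1 now gives an estimator for covariance $(1-\varepsilon)I$ with risk at most $(1+\varepsilon)\rho'+C$ on $Q$. By (3),
$$\rho\ge\kappa\sqrt{2p}+\frac{1-\varepsilon}{(1+\varepsilon)^2}R-C.$$
Taking $\kappa$ near $z$ and $\varepsilon$ small proves the lower bound in Theorem 1.

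**B.** Call a nonempty set $\Theta$ *thin* if for every $t\ge1$ there are a number $\sigma$ in $[t,2t]$ and an estimator whose risk under $N(\theta,\sigma^2I)$ is at most $\sigma^2(\sqrt p-1)^2$ for all $\theta$ in $\Theta^t$.

We show that, for large $p$ and thin $\Theta$, there is a map $\delta_0$ with $\|\delta_0(x)-x\|\le1$ and
$$P_\theta(\|\delta_0(X)-\theta\|\le c)\ge1-\alpha+p^{-7}I_{\Theta^{3p}}(\theta)\quad\text{for all }\theta. \tag{4}$$

Take the vector field $g$ of Lemma 3, and let $b=\operatorname{div}g$. The map $y\mapsto y+g(y)/p$ is a diffeomorphism of $\mathbb R^p$, because $g/p$ is a $C^1$ contraction. Let $\delta_0$ be its inverse. It moves no point by more than $p^{-2}$.

Let $\phi$ be the density of $Z$, and let $B$ be the ball of radius $c$ about zero. With $g$ and $b$ evaluated at $\theta+y$, the coverage in (4) equals
$$\int_B\phi(y+g/p)\det(I+Dg/p)\,dy.$$
Use $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, then $e^s\ge1+s$ and the bounds of Lemma 3. The integrand is at least
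$$\phi(y)\{1+(b-y\cdot g)/p-b/p^2\}.$$

Now $\phi(y)(b-y\cdot g)=\operatorname{div}(\phi g)$, and $\phi$ has a constant value $\phi_c$ on the boundary of $B$. Two applications of the divergence theorem give
$$\int_B\phi(y)(b-y\cdot g)\,dy=\phi_c\int_Bb\,dy.$$
For large $p$, the values of $b$ on $\theta+B$ lie between $b(\theta)/2$ and $2b(\theta)$. The coverage is therefore at least
$$1-\alpha+b(\theta)\Big\{\frac{\phi_c\operatorname{vol}(B)}{2p}-\frac2{p^2}\Big\}.$$

The number $\phi_c\operatorname{vol}(B)$ is $c/p$ times the density of $\|Z\|$ at $c$. By Stirling's formula that density has a positive limit. So the expression in braces is of order $p^{-3/2}$, and it exceeds $p^{-2}$ for large $p$. Finally, $b\ge(1+3p+p^2)^{-2}$ on $\Theta^{3p}$. This proves (4).

**C.** Let $\Theta$ be thin and $p$ large. Suppose that a ball of radius at most $c$ has been specified for $x$ in a measurable set $F\subset\Theta^{2p}$. Suppose also that every $\theta$ satisfies at least one of the following:

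(i) $P_\theta(X\in F\text{ and the ball covers }\theta)\ge1-\alpha$;

(ii) $P_\theta(X\in F,\ \|Z\|\le c+1,\text{ and the ball misses }\theta)\le p^{-7}$.

Outside $F$, use center $\delta_0$ and radius $c$. We claim that the resulting ball is safe.

Under (i) this is immediate. Under (ii), compare it with the ball that uses $\delta_0$ everywhere. That ball can cover only when $\|Z\|\le c+1$, so the coverage lost by switching is at most the probability in (ii). If $\theta$ is in $\Theta^{3p}$, the surplus in (4) makes up this loss. If not, the event in (ii) is empty, since $c+1<p$.

**D.** Fix $\varepsilon$ in $(0,1/20)$. If $R\ge(1-10\varepsilon)p$, the usual ball has $c^2\le(1+o(1))R/(1-10\varepsilon)$, which suffices. So assume $R<(1-10\varepsilon)p$, and put $R_1=(1+\varepsilon)^4(R+1)$. Then
$$(1+\varepsilon)R_1\le(1-4\varepsilon)p+2. \tag{5}$$

*A preliminary estimator.* By (3), some estimator has risk at most $(1+\varepsilon)^2(R+1)$ on $Q$ when the covariance is $(1+\varepsilon)^2I$. By Markov's inequality, its loss is at most $(1+\varepsilon)^3(R+1)$ with probability at least $\varepsilon/(1+\varepsilon)$. Lemma 1 gives an estimator $\delta$ such that, under $N(\theta,(1+\varepsilon)I)$,
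$$E\big[(\|\delta-\theta\|^2-R_1)^+\big]^2\le C\quad\text{for }\theta\text{ in }Q. \tag{6}$$

Project $\delta(x)$ on the ball of radius $p$ about $x$. This does not increase the loss when $\|x-\theta\|\le p$, and otherwise the new loss is at most $4\|x-\theta\|^2$. Thus (6) persists, and we may assume $\|\delta(x)-x\|\le p$.

*The set $Q$ is thin.* If $\theta$ is in $Q$ and $\|\theta'-\theta\|\le1$, the likelihood ratio between the two means has second moment at most $e$. By (6) and the Cauchy–Schwarz inequality, the risk of $\delta$ at $\theta'$ is at most $(\sqrt{R_1+C}+1)^2$. By (5), this is at most $(\sqrt p-1)^2$ for large $p$. Since $Q^t\subset tQ^1$ for $t\ge1$, the estimator $t\delta(x/t)$ meets the definition with $\sigma=t\sqrt{1+\varepsilon}$.

*The ball.* Take $\bar\delta$, $S$, $\bar L$ and $\Xi$ from Lemma 2. The functions $\bar\delta$ and $S$ are continuous and do not involve $\theta$. Define the closed sets
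$$F_0=\{x\in Q^p:\ S(x)\le p+(1+\varepsilon)R_1+(z_\beta+\varepsilon)\sqrt{2p}\},\qquad F=F_0^{\,\log p},$$
where the superscripts denote neighborhoods as before. Put
$$\rho=\frac{(1+\varepsilon)R_1+(z+2\varepsilon)\sqrt{2p}}{1-\varepsilon}.$$
By (5), $\rho<c^2$ for large $p$.

For $x$ in $F_0$, use center $\bar\delta(x)$ and radius $\sqrt\rho$. For $x$ in $F\setminus F_0$, choose measurably a nearest point $x'$ of $F_0$, and use center $\bar\delta(x')$ and radius $c$.

*Size.* Let $\theta$ be in $Q$. By (6) and Jensen's inequality, $E(\bar L(X)-R_1)^+\le C$. Lemma 2 gives $S(X)\le\|Z\|^2+(1+\varepsilon)\bar L(X)+C\Xi$. Therefore
$$P_\theta(X\in F_0)\ge\Phi(z_\beta+\varepsilon)-o(1)\ge1-\beta .$$
So (1) holds.

*Coverage.* Now let $\theta$ be arbitrary. We have $\|\bar\delta-\theta\|^2\le\bar L$. Lemma 2 thus shows that, whenever $X+h$ is in $F_0$,
$$(1-\varepsilon)\|\bar\delta(X+h)-\theta\|^2\le(1+\varepsilon)R_1+(z_\beta+\varepsilon)\sqrt{2p}+p-\|Z+h\|^2+C(\Xi+\|h\|^2). \tag{7}$$

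Take $h=0$. A miss on $F_0$ forces
$$\|Z\|^2-p<-(z_\alpha+\varepsilon)\sqrt{2p}+C\Xi.$$
This has probability at most $\Phi(-z_\alpha-\varepsilon)+o(1)$, and the limit is less than $\alpha$.

Next take $\|h\|\le\log p$. By (5) and (7), a miss on $F\setminus F_0$ forces, for large $p$, either $\|Z\|^2<(1-\varepsilon)p$ or $C\Xi>\varepsilon p$. This has probability at most $Ce^{-p/C}$.

If $P_\theta(X\in F_0)<p^{-8}$, condition (ii) of C follows at once. Otherwise the isoperimetric inequality (Fact 1 of the appendix) gives
$$P_\theta(X\in F)\ge\Phi(\Phi^{-1}(p^{-8})+\log p)=1-o(1),$$
and the two bounds on misses give (i). The ball therefore extends to a safe ball. Since $\varepsilon$ can be taken arbitrarily small, Theorem 1 is proved.

**E.** For bounded $p$ the usual ball satisfies Theorem 2, so let $p$ be large. Put
$$\xi=X-T(X),\qquad d=\operatorname{div}\xi,\qquad q=Z\cdot\xi,\qquad L=\|T(X)-\theta\|^2=\|Z\|^2-2q+\|\xi\|^2.$$
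By Fact 5, $0\le d\le p$; set $d=0$ where $\xi$ is not differentiable. For a polyhedral projection, $d$ is almost everywhere Bock's codimension. Define
$$\Theta=\{\theta:\ E_\theta L\le(\sqrt p-2)^2\}.$$

First suppose $\theta$ is outside $\Theta$. Since $\sqrt L$ is 1-Lipschitz in $Z$, its variance is at most one, and so its mean is at least $\sqrt p-3$. Thus
$$E_\theta(c^2-L)^+\le2cE_\theta(c-\sqrt L)^+\le C\sqrt p .$$
Every safe ball therefore has the required size at such $\theta$. We may assume $\Theta$ is nonempty, and then it is thin by Lemma 5.

*The ball.* Put $n=p^{3/4}$, and let $A\ge4$ be a constant to be chosen. Define
$$F_0=\{x\in\Theta^p:\ 2d-\|\xi\|^2\ge A\sqrt p\},\qquad F_1=\{x\in\Theta^{2p}:\ d\ge n/2,\ \|\xi\|^2\le3d\},$$
and let $F=F_0\cup F_1$. On $F_0$, use center $T$ and
$$r^2=(c^2-2d+\|\xi\|^2+A\sqrt p)^+. \tag{8}$$
On $F_1\setminus F_0$, use center $x-\xi/2$ and radius $c$. A miss on $F_0$ forces
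$$\|Z\|^2+2(d-q)>c^2+A\sqrt p. \tag{9}$$

*Coverage.* Fix any $\theta$. Let $G$ be the set of sample points at which each of $\|Z\|$, $\|\xi\|$ and $\sqrt L$ is within $\log p$ of its mean, and
$$|d-q|\le p^{-3/8}(d+\|\xi\|^2)+p^{3/8}\log^2p. \tag{10}$$
By Fact 1 and Lemma 4, $P_\theta(G)\ge1-p^{-8}$. On $G\cap F_1$,
$$\|X-\xi/2-\theta\|^2=\|Z\|^2-q+\|\xi\|^2/4\le p-d/4+o(n)<c^2 .$$
So there is no miss on $G\cap(F_1\setminus F_0)$. Two cases remain.

Suppose first that $d<n$ throughout $G\cap F_0$. Since $\|\xi\|^2\le2d$ there, (10) gives $|d-q|=o(\sqrt p)$. Then (9) forces $\|Z\|>c+1$, so (ii) holds.

Suppose instead that some $x_0$ in $G\cap F_0$ has $d(x_0)\ge n$. Then $\|\xi(x_0)\|^2\le2d(x_0)\le2p$. Hence $\|Z\|$, $\|\xi\|$ and $\sqrt L$ are all $O(\sqrt p)$ on $G$, and their squares vary over $G$ by $O(\sqrt p\log p)=o(n)$. The same is true of $q=(\|Z\|^2+\|\xi\|^2-L)/2$. By (10), $d$ also varies by $o(n)$. As $G$ has diameter $O(\sqrt p)$, comparison with $x_0$ shows that $G\subset F_1$.

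In this second case $d+\|\xi\|^2\le4p$ on $G$. Lemma 4 with $\lambda=p^{-1/2}$ gives
$$P_\theta\big(G\cap\{|d-q|>(4+t)\sqrt p\}\big)\le2e^{-t}.$$
Together with Chebyshev's inequality for $\|Z\|^2$, this lets us choose $A=A(\alpha)$ so that the part of $G$ on which (9) holds has probability at most $\alpha/2$. Then (i) holds. By C, the ball extends to a safe ball.

*Size.* Let $\theta$ be in $\Theta$. When $\|Z\|\le p$, the squared radius is at most the right side of (8), whether or not $X$ is in $F_0$. On that event,
$$(r^2-L)^+\le\big|c^2-\|Z\|^2\big|+2|d-q|+A\sqrt p .$$
Also $E\|\xi\|^2\le2p+2EL\le4p$, so Lemma 4 gives $E|d-q|\le7\sqrt p$. The event $\|Z\|>p$ contributes at most $c^2/p$ to the expectation. Theorem 2 follows.

**F.** Fix a face of codimension $d\ge3$. The points outside $Q$ that project to its relative interior are $x=y+s\omega$, where $y$ is in that relative interior, $\omega$ is a unit vector in the normal cone of the face, and $s>0$. Lebesgue measure on this cell is $s^{d-1}ds\,d\omega\,dy$. Given $y$ and $\omega$, the density of $s$ is therefore proportional to
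$$s^{d-1}e^{-(s-m)^2/2},\qquad m=(\theta-y)\cdot\omega .$$
It suffices to compare coverage on each such ray.

If the line through the ray is farther than $c$ from $\theta$, neither ball covers. Otherwise there is $h$ in $[0,c]$ such that the usual ball covers when $|s-m|\le h$. The new ball, with constant $a$, covers when $|(s-a/s)^+-m|\le h$. If $m\le h$, the first condition implies the second.

Let $m>h$. The new ball covers for $s$ in $[U,V]$, where $U,V>0$ solve
$$U-a/U=m-h,\qquad V-a/V=m+h.$$
The integral of the density over $[U,V]$ has derivative in $a$ proportional to $\psi(V)-\psi(U)$, where
$$\psi(s)=\frac{s^d}{s^2+a}\,e^{-(s-m)^2/2}.$$
Put $t=\log(V/U)$. Since $U+V-2m=a/U+a/V$ and $s^2/(s^2+a)$ is increasing,
$$\log\{\psi(V)/\psi(U)\}\ge(d-2)t-a\sinh t. \tag{11}$$

Write $U=\sqrt a\,e^w$ with $w>0$. Then $h/\sqrt a=\sinh(w+t)-\sinh w\ge\sinh t$, so $0\le t\le\operatorname{arsinh}(c/\sqrt a)$. The right side of (11) is concave in $t$ and vanishes at zero. By (2), it is nonnegative at the other endpoint whenever $a\le a_d$. Coverage on the ray is thus nondecreasing for $a$ in $[0,a_d]$, which proves Theorem 3.

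## V. APPENDIX

The following standard results are used.

*Fact 1* (Borell [7]). For a Borel set $F$ and $t>0$,
$$P_\theta(X\in F^t)\ge\Phi(\Phi^{-1}(P_\theta(X\in F))+t).$$
A 1-Lipschitz function of $Z$ has variance at most one, and differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

*Fact 2* (reverse hypercontractivity, Borell [8]). Let $Y$ and $Y'$ be jointly normal standard vectors with cross-covariance $\varrho I$, $0<\varrho<1$. Put $\gamma=(1-\varrho^2)/(1+\varrho^2)$. For every Borel set $F$ of positive probability,
$$E\big[P(Y\in F\mid Y')^{-\gamma}\big]\le1/P(Y\in F).$$

*Fact 3* (the variational formula for entropy; see [13]). For probability measures $\nu$ and $\Pi$ with Kullback–Leibler divergence $K(\nu,\Pi)$, and $\nu$-integrable $H$,
$$\int H\,d\nu\le K(\nu,\Pi)+\log\int e^H\,d\Pi .$$
Equality holds when $d\nu$ is proportional to $e^Hd\Pi$.

*Fact 4* (Allegretto and Piepenbrink; see [20], Theorem C.8.1). Let $V$ be bounded and Lipschitz, and suppose $\int\|\nabla w\|^2\ge\int Vw^2$ for all smooth $w$ of compact support. Then $-\Delta h=Vh$ has a positive solution on $\mathbb R^p$. By Harnack's inequality and interior elliptic estimates, $h$ is $C^2$ and $\nabla\log h$ is bounded.

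*Fact 5.* The maps $T$ and $\xi(x)=x-T(x)$ are 1-Lipschitz. Almost everywhere, $D\xi$ is symmetric with eigenvalues in $[0,1]$.

Lemmas 1 and 2 combine splitting a normal observation by added noise, as in [18], with the entropy method of [13]. The use of Fact 2 to obtain a strong converse follows Liu, van Handel and Verdú [17]. The link between improved estimation and superharmonic functions, used in Lemma 3, goes back to Brown [9] and Stein [21].

**LEMMA 1.** *Let $0<v<v_1$, $\eta>0$ and $\varepsilon>0$. Suppose an estimator $\delta_1$ has $\|\delta_1-\theta\|^2\le\rho$ with probability at least $\eta$ under $N(\theta,v_1I)$, for every $\theta$ in a nonempty set $Q$. Then there is an estimator $\delta$ such that, under $N(\theta,vI)$,*
$$E\big[(\|\delta-\theta\|^2-(1+\varepsilon)\rho)^+\big]^2\le C\quad\text{for }\theta\text{ in }Q.$$
*The constant depends only on $v,v_1,\eta,\varepsilon$.*

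*Proof.* Let $X$ have law $N(\theta,vI)$, and let $W,W'$ be standard normal, with all three independent. Put $\tau=(v_1-v)/2$ and
$$X'=X+\sqrt\tau\,W,\qquad X''=X-vW/\sqrt\tau .$$
These vectors are independent, and $X''$ has covariance $v''I$, where $v''=v+v^2/\tau$.

Let $\Pi$ be the law of $\delta_1(X'+\sqrt\tau W')$ given $X'$. Choose $\epsilon$ with $(1+\epsilon)/(1-\epsilon)=1+\varepsilon$, and put $\lambda=\epsilon/(2v'')$. Define the probability measure
$$\hat\nu(du)\propto\exp(-\lambda\|X''-u\|^2)\,\Pi(du).$$
It does not involve $\theta$.

Fix $\theta$ in $Q$, and write $\ell(u)=\|u-\theta\|^2$ and $\zeta(u)=2(X''-\theta)\cdot(u-\theta)$. By independence, the variable
$$\Xi=\log\int2\cosh(\lambda\zeta)\,e^{-\lambda\epsilon\ell}\,d\Pi$$
has $Ee^\Xi=2$. Fact 3 gives, for every $\nu$ with a finite second moment,
$$\Big|\int\zeta\,d\nu\Big|\le\epsilon\int\ell\,d\nu+\frac{K(\nu,\Pi)+\Xi}\lambda. \tag{12}$$

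Fact 3 also shows that $\hat\nu$ minimizes $\int(\ell-\zeta)\,d\nu+K(\nu,\Pi)/\lambda$. Compare it with $\Pi$ conditioned on $\{\ell\le\rho\}$. The latter has divergence $\log(1/\pi)$, where $\pi=\Pi(\ell\le\rho)$. Applying (12) to both measures gives
$$(1-\epsilon)\int\ell\,d\hat\nu\le(1+\epsilon)\rho+\frac2\lambda\{\log(1/\pi)+\Xi\}.$$

Fact 2, with $\varrho^2=(v+\tau)/v_1$, gives $E\pi^{-\gamma}\le1/\eta$. Thus $\log(1/\pi)$ and $\Xi^+$ have bounded second moments. Define $\delta(X)=E[\int u\,\hat\nu(du)\mid X]$, which exists almost everywhere by the last display. Jensen's inequality completes the proof. ∎

**LEMMA 2.** *Let $0<\varepsilon<1$, and let $\delta$ be measurable with $\delta(x)-x$ bounded. With expectations taken over a standard normal $W$, and $\delta$ evaluated at $x+\sqrt\varepsilon W$, define*
$$\bar\delta(x)=E\delta,\qquad\bar L(x)=E\|\delta-\theta\|^2,\qquad S(x)=E\{\|x-\delta\|^2+2W\cdot\delta/\sqrt\varepsilon\}.$$
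*For each $\theta$ there is a variable $\Xi=\Xi(X)\ge0$ with $P_\theta(\Xi>t)\le2e^{-t}$ such that, for all vectors $h$ simultaneously,*
$$\big|S(X+h)-\|Z+h\|^2-\bar L(X+h)\big|\le\varepsilon\bar L(X+h)+C(\Xi+\|h\|^2).$$
*The constant depends only on $\varepsilon$.*

*Proof.* Put $D=\delta(X+\sqrt\varepsilon W)-\theta$ and $Y=Z-W/\sqrt\varepsilon$. Then $Y$ is independent of $D$ and has covariance $vI$, where $v=1+1/\varepsilon$. With $\lambda=\varepsilon/(4v)$, let $\Xi$ be the positive part of
$$\log E\big[2\cosh(2\lambda Y\cdot D)\,e^{-\lambda\varepsilon\|D\|^2/2}\mid X\big].$$
The conditional expectation has mean 2, which gives the tail bound.

Hold $X$ fixed, and let $E_h$ denote expectation when $W$ has law $N(h/\sqrt\varepsilon,I)$. A change of variable gives $E_h\|D\|^2=\bar L(X+h)$ and
$$S(X+h)-\|Z+h\|^2-\bar L(X+h)=-2E_h[(Y+vh)\cdot D].$$
By Fact 3,
$$2|E_h(Y\cdot D)|\le\frac\varepsilon2\bar L(X+h)+\frac1\lambda\Big(\Xi+\frac{\|h\|^2}{2\varepsilon}\Big).$$
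Also $2v|h\cdot E_hD|\le\frac\varepsilon2\bar L(X+h)+2v^2\|h\|^2/\varepsilon$. Add the two bounds. ∎

**LEMMA 3.** *Let $p$ exceed a suitable absolute constant. Let $\Theta$ be thin, and put $u(x)=1+\operatorname{dist}(x,\Theta)$. There is a $C^1$ gradient field $g$ whose divergence $b$ satisfies*
$$\|g\|^2\le b,\qquad\|Dg\|_F^2\le b/p^2,\qquad(u+p^2)^{-2}\le b\le p^{-2},\qquad b(x)\le e^{\|x-y\|/p}\,b(y).$$
*Here $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* Fix $t\ge1$, and let $m(\theta)$ be the bias of the estimator in the definition of thinness. In the interior of $\Theta^t$, differentiation under the integral sign and Jensen's inequality show that its risk is at least $\sigma^2p+2\sigma^2\operatorname{div}m+\|m\|^2$. Hence
$$\sigma^2\sqrt p\le-2\sigma^2\operatorname{div}m-\|m\|^2 .$$
Let $w$ be Lipschitz with compact support in that interior. Multiply by $w^2$, integrate by parts and complete the square. Since $\sigma\le2t$, this gives
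$$\int\|\nabla w\|^2\ge\frac{\sqrt p}{16t^2}\int w^2. \tag{13}$$

For $j=0,1,\ldots$, let $\chi_j=\cos\{\frac\pi2(\log u-j)\}$ where $|\log u-j|\le1$, and let $\chi_j=0$ elsewhere. Then $\sum\chi_j^2=1$ and $\sum\|\nabla\chi_j\|^2\le\pi^2/(4u^2)$ almost everywhere.

Take any smooth $w$ of compact support, and apply (13) to $\chi_jw$ with $t=e^{j+1}$. On the support of $\chi_j$ we have $t\le e^2u$. Therefore
$$\int\|\nabla w\|^2=\sum_j\int\|\nabla(\chi_jw)\|^2-\int w^2\sum_j\|\nabla\chi_j\|^2\ge\Big(\frac{\sqrt p}{16e^4}-\frac{\pi^2}4\Big)\int\frac{w^2}{u^2}.$$
For large $p$ the coefficient exceeds one. Fact 4, with $V=u^{-2}$, gives a bounded field $g_0=-\nabla\log h$ with $\operatorname{div}g_0=\|g_0\|^2+u^{-2}$.

Let $k$ be the probability density proportional to $e^{-\|x\|/p}$, and put $g=g_0*k$. Then
$$b=(\|g_0\|^2+u^{-2})*k .$$
Jensen's inequality gives $\|g\|^2\le b$. Since $\|\nabla k\|=k/p$, both $\|Dg\|_F$ and $b$ are at most $(\|g_0\|*k)/p\le\sqrt b/p$. This gives the second assertion and $b\le p^{-2}$.

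The mean of $\|x\|$ under $k$ is $p^2$, so Jensen's inequality gives $b\ge(u+p^2)^{-2}$. The last assertion holds for $k$ and is inherited by $b$. ∎

**LEMMA 4.** *With $\xi,d,q$ as in part E, for $0<\lambda\le\frac12$ and $t>0$,*
$$P_\theta\big(|d-q|>\lambda(d+\|\xi\|^2)+t/\lambda\big)\le2e^{-t}.$$

*Proof.* The maps $x\mapsto x\pm\lambda\xi(x)$ are bi-Lipschitz bijections of $\mathbb R^p$. Changing variables in the normal density gives
$$E\big[\exp(\mp\lambda q-\lambda^2\|\xi\|^2/2)\det(I\pm\lambda D\xi)\big]=1 .$$
By Fact 5, the logarithm of the determinant is at least $\pm\lambda d-\lambda^2d$. Apply Markov's inequality for each sign. ∎

**LEMMA 5.** *For $p\ge4$, the set $\Theta$ of part E is thin if it is nonempty.*

*Proof.* For $\sigma\ge1$, let $T_\sigma$ be defined as $T$ is, with $\sigma f$ in place of $f$. Put
$$w_\sigma=\{T_\sigma(\theta+\sigma Z)-\theta\}/\sigma .$$
Then $Z-w_\sigma$ is a subgradient of $f$ at $\theta+\sigma w_\sigma$. Monotonicity of subgradients gives $(w_1-w_\sigma)\cdot(\sigma w_\sigma-w_1)\ge0$. By the Cauchy–Schwarz inequality,
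$$(\|w_\sigma\|-\|w_1\|)(\sigma\|w_\sigma\|-\|w_1\|)\le0 .$$
Hence $\|w_\sigma\|\le\|w_1\|$, and $(E\|w_\sigma\|^2)^{1/2}\le\sqrt p-2$ for $\theta$ in $\Theta$.

The map $x-T_\sigma(x)$ is 1-Lipschitz. So moving $\theta$ by at most $\sigma$ changes $w_\sigma$ by at most one. The risk of $T_\sigma$ on $\Theta^\sigma$ is therefore at most $\sigma^2(\sqrt p-1)^2$. ∎
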